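# The price of the Esscher transform in importance sampling for Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the best Esscher transform with the best equivalent change of the Lévy measure in importance sampling for a real pure-jump Lévy process. The payoff is a digital or a call on the terminal value, the horizon is fixed, and the log-strike $x$ tends to infinity. Suppose that the Lévy density behaves like $c_0z^{-1-\alpha}e^{-\theta z}$ at $+\infty$, with $\theta>0$ ($\theta>1$ for the call). Then the ratio of the two optimal variances tends to one if $\alpha<0$, is asymptotically confined between two explicit constants larger than one if $\alpha=0$, and grows polynomially if $\alpha>0$. Bounded relative error is attainable by a change of the Lévy measure if and only if $\alpha>1/2$. The normal inverse Gaussian process is critical: its optimal relative second moment is of order $(\ln x)^3$, against $x^{3/2}$ for the Esscher transform. For $0<\alpha\le1/2$ we find the exact constant and a sampler attaining it. The ratio also tends to one if the Lévy measure has a nonzero absolutely continuous right tail which integrates $e^{az\ln z}$ for some $a>0$. The order $z\ln z$ cannot be lowered.

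Keywords: bounded relative error, Esscher transform, importance sampling, normal inverse Gaussian process, tempered stable process.
2020 Mathematics Subject Classification: 65C05, 60G51, 60E07, 60F10.

## 1 Introduction

The efficiency of importance sampling depends on the family of sampling measures as well as on the member chosen from it. For a Brownian motion, an equivalent measure change that preserves the Lévy property can only alter the drift. For a pure-jump Lévy process, it can multiply the Lévy measure by a nearly arbitrary function. The Esscher transform uses exponential functions only.

Kawai [12] finds the variance-minimizing Esscher parameter by stochastic approximation. He distinguishes a constrained case, where the tail of the Lévy measure confines the parameter, from an unconstrained one. The search was developed further by Lemaire and Pagès [14] and by Ben Alaya, Hajji and Kebaier [6], and other families of measure changes are used in [3, 11]. These works do not determine how much variance is lost by searching only among Esscher transforms.

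For long sums of light-tailed variables, exponential tilting is optimal among iid samplers on the logarithmic scale (Bucklew, Ney and Sadowsky [8], Sadowsky [18]). That scale does not detect polynomial factors. Finer results on the tilted estimator are given in [2] for Weibull-like sums, and in Li, Reimann, Schorlepp and Stadler [15] for small Gaussian noise, where it is improved by a non-Gaussian proposal. For regularly varying tails, efficient estimators are built by state-dependent sampling [9] or by decomposing the event [16], while Bassamboo, Juneja and Zeevi [5] prove that iid samplers are inefficient for a level crossing problem. We are not aware of earlier matching bounds over all changes of the Lévy measure for exponentially tempered tails.

The aim of this paper is to give such bounds, and to decide whether the constraint on the Esscher parameter costs variance. Consider a digital or call payoff of the terminal value with log-strike $x\uparrow+\infty$. Let $R_E(x)$ and $R_*(x)$ be the smallest relative second moments over Esscher transforms and over all equivalent changes of the Lévy measure, respectively. For a Lévy density asymptotic to $c_0z^{-1-\alpha}e^{-\theta z}$, with $\theta>0$ ($\theta>1$ for the call), the orders of growth are as follows.

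| index | example | $R_E(x)$ | $R_*(x)$ |
|---|---|---|---|
| $\alpha<0$ | gamma distributed jumps | $x^{(2-\alpha)/(2-2\alpha)}$ | $\sim R_E(x)$ |
| $\alpha=0$ | Meixner, variance gamma | $x$ | $x$ |
| $0<\alpha<1/2$ | tempered stable | $x^{1+\alpha}$ | $x^{1-2\alpha}$ |
| $\alpha=1/2$ | normal inverse Gaussian | $x^{3/2}$ | $(\ln x)^3$ |
| $\alpha>1/2$ | tempered stable ($\alpha<2$) | $x^{1+\alpha}$ | $1$ |

The column $R_E$ rests on classical tail asymptotics [10, 17] and on the normal and gamma limits of exponential families [4]. We prove the versions that we need. The contribution is the column $R_*$. For $\alpha>0$, the rare event is caused by one big jump. For $0<\alpha\le1/2$, however, the optimal variance is governed by a pair of jumps whose sizes add up to about $x$. A Poisson sampler has to draw the two sizes independently, and Hölder's inequality gives the exact cost of doing so.

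Section 2 fixes the setting and proves two lower bounds valid for every measure change. Section 3 contains the main results. Section 4 applies them to standard models, and Section 5 concludes.

## 2 Preliminaries

We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if the ratio is eventually bounded away from zero and infinity. The letters $c,C$ denote positive constants that do not depend on $x$ and may change from line to line. For a nonnegative function $n$, we write $|n|:=\int n(z)dz$, and $n^{*j}$ is its $j$-fold convolution.

Let $\{X_t:t\in[0,1]\}$ be a real Lévy process generated by $(\gamma,0,\nu)$ under $\mathbb P$, with its natural $\sigma$-field, and put $X:=X_1$. A horizon $T$ is covered by multiplying $\gamma$ and $\nu$ by $T$. *Throughout, the restriction of $\nu$ to $(z_0,+\infty)$ is assumed to be nonzero and absolutely continuous for some $z_0>0$.*

### 2.1 Measure changes and their variances

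As in [12], put $\varphi(\lambda):=\ln\mathbb E_{\mathbb P}[e^{\lambda X}]$ and $\Lambda_1:=\{\lambda:\varphi(\lambda)<+\infty\}$. Let $\theta:=\sup\Lambda_1$. For $\lambda\in\Lambda_1$, the Esscher transform $d\mathbb Q_\lambda=e^{\lambda X-\varphi(\lambda)}d\mathbb P$ has Lévy measure $e^{\lambda z}\nu(dz)$. Its expectation is written $\mathbb E_\lambda$.

Let $\mathscr Q$ be the class of all probability measures equivalent to $\mathbb P$ under which the process is again a Lévy process. Its members correspond to the Lévy measures $g\nu$ with $g>0$ and $\int(\sqrt g-1)^2d\nu<+\infty$ (Sato [19], Theorems 33.1 and 33.2).

The payoff is $f(X-x)$, where either $f(u)=\mathbb 1(u>0)$ and $\theta>0$, or $f(u)=(e^u-1)^+$ and $\theta>1$. Define
$$R(x,\mathbb Q):=\frac{\mathbb E_{\mathbb P}[f(X-x)^2\,d\mathbb P/d\mathbb Q]}{\mathbb E_{\mathbb P}[f(X-x)]^2},\qquad R_E(x):=\inf_{\lambda\in\Lambda_1}R(x,\mathbb Q_\lambda),\qquad R_*(x):=\inf_{\mathbb Q\in\mathscr Q}R(x,\mathbb Q).$$
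The squared relative error of one Monte Carlo summand is $R(x,\mathbb Q)-1$.

**Remark 2.1.** Deterministic time-dependent intensities $g(t,z)dt\,\nu(dz)$ do not lower $R_*$. Indeed, $X$ is a function of the jump sizes alone. The conditional $\mathbb Q$-expectation of $d\mathbb P/d\mathbb Q$ given these sizes is the likelihood ratio of the averaged intensity $\int_0^1g(t,z)dt$, and Jensen's inequality applies. □

For $\lambda>0$ ($\lambda>1$ for the call), let $f_\lambda$ be the probability density proportional to $f(u)e^{-\lambda u}$, and put
$$\kappa(\lambda):=\int f_\lambda(u)^2du=\begin{cases}\lambda/2&\text{(digital)},\\ \lambda(\lambda-1)/(4\lambda-2)&\text{(call)}.\end{cases}$$
For such $\lambda$ in $\Lambda_1$, the variable $f(X-x)\,d\mathbb P/d\mathbb Q_\lambda$ is a constant multiple of $f_\lambda(X-x)$. Hence
$$R(x,\mathbb Q)=\frac{\mathbb E_\lambda[f_\lambda(X-x)^2L]}{\mathbb E_\lambda[f_\lambda(X-x)]^2},\qquad L:=\frac{d\mathbb Q_\lambda}{d\mathbb Q}.\tag{2.1}$$
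When $\mathbb Q=\mathbb Q_\mu$ is another Esscher transform,
$$L=e^{(\lambda-\mu)(X-x)}\,\mathbb E_\lambda\big[e^{(\mu-\lambda)(X-x)}\big].\tag{2.2}$$

### 2.2 Two lower bounds

Fix $\lambda\in\Lambda_1$, $\mathbb Q\in\mathscr Q$ and $b\ge z_0$. Let $\xi$ be the point process of the jump sizes exceeding $b$. Let $N_b$ be their number, $Z_b$ their sum, and $Y_b:=X-Z_b$. Denote by $n$ and $q$ the Lévy densities on $(b,+\infty)$ under $\mathbb Q_\lambda$ and $\mathbb Q$, extended by zero, and let $0/0:=0$.

Under both measures, these jumps are independent of the rest of the process. Thus $L=L'L''$, where
$$L':=e^{|q|-|n|}\prod_{z\in\xi}\frac{n(z)}{q(z)},$$
while $L''$ depends only on the rest of the process and satisfies $\mathbb E_\lambda[1/L'']=1$. For measurable $\psi\ge0$, it follows that $\mathbb E_\lambda[\psi(X)L]=\mathbb E_\lambda[L''\Psi(Y_b)]$, where
$$\Psi(y):=\mathbb E_\lambda[\psi(y+Z_b)L']=e^{|q|-2|n|}\Big[\psi(y)+\sum_{j\ge1}\frac1{j!}\int\psi(y+w)\Big(\frac{n^2}q\Big)^{*j}(w)\,dw\Big].\tag{2.3}$$

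The first lemma limits what can be gained from the small jumps.

**Lemma 2.2.** *For every interval $I$, we have $\mathbb E_\lambda[\psi(X)L]\ge\mathbb Q_\lambda(Y_b\in I)^2\inf_I\Psi$.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathbb Q_\lambda(Y_b\in I)^2\le\mathbb E_\lambda[L'';Y_b\in I]\,\mathbb E_\lambda[1/L'']$. □

The second lemma does the same for the large jumps. It is the familiar comparison of a second moment with a relative entropy (see, for instance, [1]), optimized over Poisson intensities. Put $h(r):=r\ln r-r+1$, and note that $0\le h(r)\le(r-1)^2$.

**Lemma 2.3.** *Let $G\ge0$ be a bounded function of $\xi$ with $\mathbb E_\lambda[G]>0$, and let $\rho(z):=\mathbb E_\lambda[G(\xi+\delta_z)]/\mathbb E_\lambda[G(\xi)]$. Then, for every $\mathbb Q\in\mathscr Q$,*
$$\mathbb E_\lambda[GL']\ge\mathbb E_\lambda[G]\exp\Big(-\int h(\rho(z))n(z)dz\Big).$$

*Proof.* By the Mecke formula ([13], Theorem 4.1), $\xi$ has intensity $\rho n$ under the probability measure $G\,d\mathbb Q_\lambda/\mathbb E_\lambda[G]$. With $g:=q/n$, we have $\rho\ln g\le h(\rho)+g-1$. In particular, the positive part of $\sum_{z\in\xi}\ln g(z)$ is integrable under that measure. Jensen's inequality gives
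$$\ln\frac{\mathbb E_\lambda[GL']}{\mathbb E_\lambda[G]}\ge\int(g-1-\rho\ln g)\,n\,dz\ge-\int h(\rho)\,n\,dz.\qquad\square$$

## 3 Asymptotics of the optimal variances

By the constrained case we mean that $\theta<+\infty$ and
$$\nu(dz)=e^{-\theta z}\ell(z)dz\quad\text{on }(z_0,+\infty),\qquad\ell\text{ regularly varying at }+\infty.\tag{3.1}$$
Enlarging $z_0$, we take $\ell$ bounded away from zero and infinity on bounded subsets of $(z_0,+\infty)$, and we set $\ell=0$ elsewhere. No further condition is placed on the negative or the small jumps. We use the uniform convergence theorem, Potter's bounds and Karamata's theorems from Chapter 1 of [7].

Under (3.1), there is $\delta>0$ such that $f_\lambda(u)\le Ce^{-\delta|u|}$ and $\mathbb E_\lambda[e^{\delta|Y_{z_0}|}]\le C$, uniformly in $\lambda\in\Lambda_1$ near $\theta$. Therefore, for $i=1,2$,
$$\Phi_i(v):=\mathbb E_\lambda[f_\lambda(Y_{z_0}+v)^i]\le Ce^{-\delta|v|},\qquad|\Phi_1|=1,\qquad|\Phi_2|=\kappa(\lambda).\tag{3.2}$$

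### 3.1 Constrained case with an admissible endpoint

The endpoint $\theta$ belongs to $\Lambda_1$ exactly when $\ell$ is integrable. For large $x$, define
$$W_x(z):=\Big(\frac{\ell(z)\ell(x-z)}{\ell(x)}\Big)^{2/3},\qquad J(x):=|W_x|,$$
and
$$r_x(z):=\frac2{J(x)}\Big[W_x(z)+\frac1{(1+|x-z|)^2}\Big]\mathbb 1(z>z_0).$$
Let $\mathbb Q^x\in\mathscr Q$ have the Lévy measure $e^{\theta z}\nu(dz)+r_x(z)dz$. We begin with the main result.

**Theorem 3.1.** *Assume (3.1) with $\ell$ integrable. Then $R_E(x)\sim\kappa(\theta)/\ell(x)$ and $R_E(x)/R_*(x)\to+\infty$. Moreover:*

*(i) If $\int\ell^{2/3}dz<+\infty$, then $e\le\liminf R_*(x)\le\limsup R(x,\mathbb Q^x)<+\infty$.*

*(ii) If $\int\ell^{2/3}dz=+\infty$, then $J(x)\to+\infty$ and*
$$R_*(x)\sim R(x,\mathbb Q^x)\sim\frac{e^2}8\,\kappa(\theta)\,J(x)^3.$$

*Proof.* We use (2.1) with $\lambda=\theta$, and write $m:=|\ell|$, $\kappa:=\kappa(\theta)$ and $J:=J(x)$. The index of $\ell$ is at most $-1$, so Potter's bounds give an $M$ such that
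$$\ell(z)\le Ct^M\ell(z')\qquad\text{whenever }z,z'>z_0,\ t\ge1,\ z'\le tz.\tag{3.3}$$
For $z_0<z<x-z_0$, this implies
$$c\,[\ell(z)\vee\ell(x-z)]^{2/3}\le W_x(z)\le C\,\ell(z\wedge(x-z))^{2/3}\le C.\tag{3.4}$$
Consequently $J\asymp\int_{z_0}^x\ell^{2/3}dz$.

*Step 1: the Esscher transform.* By (3.2) and the bound $\ell^{*j}\le Cm^{j-1}$,
$$\mathbb E_\theta[f_\theta(X-x)^i]=e^{-m}\sum_{j\ge1}\frac1{j!}\int_{|v|\le x/2}\ell^{*j}(x+v)\Phi_i(v)dv+O(e^{-\delta x/2}).$$
The largest of $j$ jumps with sum $x+v$ is at least $x/(2j)$. Singling it out and using (3.3), we get $\ell^{*j}(x+v)\le Cj^{M+1}m^{j-1}\ell(x)$. The same decomposition and dominated convergence give $\ell^{*j}(x+v)/\ell(x)\to jm^{j-1}$ for fixed $j$ and $v$. Hence
$$\mathbb E_\theta[f_\theta(X-x)]\sim\ell(x),\qquad\mathbb E_\theta[f_\theta(X-x)^2]\sim\kappa\ell(x).\tag{3.5}$$
Thus $R(x,\mathbb Q_\theta)\sim\kappa/\ell(x)$. For any $\mu\in\Lambda_1$, (2.2) shows that $L\ge\mathbb Q_\theta(X\le x)$ on $\{X>x\}$. This probability tends to one, so $R_E(x)\sim\kappa/\ell(x)$.

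*Step 2: lower bounds.* Fix $b\ge z_0$, so that $n=\ell\,\mathbb 1_{(b,+\infty)}$, and let $\mathbb Q\in\mathscr Q$. Since $N_b$ is Poisson under $\mathbb Q$,
$$\mathbb E_\theta[f_\theta(X-x);N_b=1]^2\le\mathbb E_\theta[f_\theta(X-x)^2L]\,\mathbb Q(N_b=1)\le e^{-1}\,\mathbb E_\theta[f_\theta(X-x)^2L].$$
As in Step 1, the left side is asymptotic to $e^{-2|n|}\ell(x)^2$. Letting $x\uparrow+\infty$ and then $b\uparrow+\infty$ yields $\liminf R_*(x)\ge e$.

Now suppose that $J\to+\infty$. Hölder's inequality, applied with exponents $(3,3,3)$ to
$$(n(z)n(w-z))^{2/3}=\Big(\frac{n(z)^2n(w-z)^2}{q(z)q(w-z)}\Big)^{1/3}q(z)^{1/3}q(w-z)^{1/3},$$
gives
$$\Big(\frac{n^2}q\Big)^{*2}(w)\ge\frac{\ell(w)^2}{|q|^2}\Big(\int_b^{w-b}W_w(z)dz\Big)^3.\tag{3.6}$$
Fix $A>0$. We have $W_w(z)/W_x(z)\to1$ uniformly for $|w-x|\le2A$ and $z_0<z\le x/2+A$. By symmetry and (3.4), the integral in (3.6) is therefore asymptotic to $J$, uniformly in such $w$.

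Keep only the term $j=2$ in (2.3), and apply Lemma 2.2 with $I=[-A,A]$. Since $e^{|q|}/|q|^2\ge e^2/4$, we obtain, uniformly in $\mathbb Q$,
$$\mathbb E_\theta[f_\theta(X-x)^2L]\ge(1-o(1))\,\frac{e^2}8\,e^{-2|n|}\,\mathbb Q_\theta(|Y_b|\le A)^2\,\ell(x)^2J^3\int_0^Af_\theta(u)^2du.$$
Use (3.5), and let $x$, $A$ and $b$ tend to infinity in this order. This gives $\liminf R_*(x)/J^3\ge e^2\kappa/8$.

*Step 3: the order of $R(x,\mathbb Q^x)$.* Take $b=z_0$ and $q=\ell+r_x$. Then $L''=1$ and $|r_x|\le2+4/J$. Put $k:=\ell^2/q$, so that $k\le\ell$ and $k\le\ell^2/r_x$. By (2.3) and (3.2),
$$\mathbb E_\theta[f_\theta(X-x)^2L]=e^{|r_x|-m}\sum_{j\ge1}\frac1{j!}\int_{|v|\le x/2}k^{*j}(x+v)\Phi_2(v)dv+O(e^{-\delta x/2}).\tag{3.7}$$
The term $j=1$ is $O(J\ell(x)^2)$, because $k(x+v)\le CJ\ell(x)^2(1+|v|)^2$.

For $j\ge2$, singling out the two largest jumps gives
$$k^{*j}(x+v)\le j(j-1)\int\Big[\int k(z_1)k(z_2)dz_2\Big]\prod_{i=3}^j\ell(z_i)\,dz_3\cdots dz_j.\tag{3.8}$$
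Here $z_1:=x+v-z_2-\dots-z_j$, and the inner integral is restricted to $z_1\ge z_2>\max(z_0,z_3,\dots,z_j)$.

Let $D$ denote any bound of the form $C(j+|v|)^C$. We claim that, on this range,
$$r_x(z_i)\ge\frac{\ell(z_2)^{2/3}}{DJ},\qquad i=1,2.$$
If $z_i\ge x-z_0$, then $|x-z_i|\le z_0+|v|$, and the second term of $r_x$ suffices because $\ell$ is bounded. If $z_i<x-z_0$, we use the lower bound in (3.4). It applies directly for $i=2$. For $i=1$, we combine it with (3.3) and $x-z_1\le(j+|v|/z_0)z_2$. This proves the claim.

Since $x\le2jz_1$, we also have $\ell(z_1)\le D\ell(x)$. Hence
$$k(z_1)k(z_2)\le DJ^2\ell(x)^2\ell(z_2)^{2/3}.\tag{3.9}$$
As $z_2\le x$, the inner integral in (3.8) is at most $DJ^3\ell(x)^2$. The factor $D$ is summable in $j$ and integrable in $v$ against $m^{j-2}\Phi_2(v)/(j-2)!$. Thus $R(x,\mathbb Q^x)=O(J^3)$, which completes (i).

Hölder's inequality gives $J^3\le Cm^2x$, and integrability of the regularly varying $\ell$ gives $x\ell(x)\to0$. Therefore $R_*(x)/R_E(x)=O(\ell(x)J^3)\to0$.

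*Step 4: the constant.* Suppose that $J\to+\infty$. Fix $j,v,z_3,\dots,z_j$ and $\varepsilon>0$. Then $z_1=x-z_2+d$ for a fixed number $d$. Since $\ell(z\pm d)/\ell(z)\to1$, there is $A$ such that, for large $x$ and $A\le z_2\le(x+d)/2$,
$$k(z_1)k(z_2)\le\frac{J^2}4\,\frac{\ell(z_1)^2\ell(z_2)^2}{W_x(z_1)W_x(z_2)}\le(1+\varepsilon)\frac{J^2}4\,\ell(x)^2\,W_x(z_2).$$
The integral of $W_x$ over this range is at most $J/2+O(1)$. By (3.9), the range $z_2<A$ contributes $O(J^2\ell(x)^2)$. So the inner integral in (3.8), divided by $J^3\ell(x)^2$, has upper limit at most $1/8$.

Step 3 provides the domination needed for the reverse Fatou lemma in (3.7). We conclude that
$$\limsup\frac{R(x,\mathbb Q^x)}{J^3}\le e^{2-m}\,\frac\kappa8\sum_{j\ge2}\frac{m^{j-2}}{(j-2)!}=\frac{e^2}8\kappa.\qquad\square$$

**Remark 3.2.** The sampler $\mathbb Q^x$ is the same for both payoffs. It tilts the process up to the endpoint $\theta$ and adds an independent compound Poisson process. In case (ii), the expected number of added jumps tends to two. The likelihood ratio involves only $X$ and the finitely many jumps exceeding $z_0$:
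$$\frac{d\mathbb P}{d\mathbb Q^x}=e^{-\theta X+\varphi(\theta)+|r_x|}\prod_{z\in\xi}\frac{\ell(z)}{\ell(z)+r_x(z)}.\qquad\square$$

### 3.2 Constrained case with a gamma-like tail

In the next two theorems, $\varphi'(\lambda)\uparrow+\infty$ as $\lambda\uparrow\theta$. For large $x$, let $\lambda_x$ solve $\varphi'(\lambda_x)=x$, and put $\sigma_x^2:=\varphi''(\lambda_x)$. For $\beta>0$, define
$$H_0(\beta):=\beta\int_1^{+\infty}\frac{e^{-\beta z}}zdz,\qquad H_1(\beta):=\beta\big[1-\ln\beta+(\ln\Gamma)'(\beta)-(\beta-1)(\ln\Gamma)''(\beta)\big].$$

**Theorem 3.3.** *Assume (3.1) with $z\ell(z)\to\beta\in(0,+\infty)$. Then $R_E(x)\sim\kappa(\theta)\Gamma(\beta)(e/\beta)^\beta x$, and*
$$1<e^{H_0(\beta)}\le\liminf\frac{R_E(x)}{R_*(x)}\le\limsup\frac{R_E(x)}{R_*(x)}\le e^{H_1(\beta)}.$$

*Proof.* Take $\lambda=\lambda_x$ and write $\kappa:=\kappa(\theta)$. Since $\varphi'(\theta-s)\sim\beta/s$ as $s\downarrow0$, we have $x(\theta-\lambda)\to\beta$. Under $\mathbb Q_\lambda$, the Lévy density of $Z_{z_0}/x$ is bounded by $Ce^{-\beta z/2}/z$. It converges to $n_0(z):=\beta e^{-\beta z}/z$, uniformly and in $L^1$ on every $(\varepsilon,+\infty)$. Hence $Z_{z_0}/x$ converges in law to a gamma variable $S$ with density $p(w):=\beta^\beta w^{\beta-1}e^{-\beta w}/\Gamma(\beta)$.

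A compound Poisson variable $Z$ with Lévy density $n$ on the positive half-line has, away from its atom at zero, the density
$$e^{-|n|}\sum_{j\ge1}\frac{n^{*j}(w)}{j!}=\frac1w\,\mathbb E[(w-Z)\,n(w-Z)].\tag{3.10}$$
This standard identity follows by writing $w=z_1+\dots+z_j$ inside each convolution.

*Step 1: the Esscher transform.* By (3.10), the density of $Z_{z_0}$ is at most $C/w$. Its value at $x+v$, multiplied by $x$, tends to $\beta\,\mathbb E[e^{-\beta(1-S)};S<1]=p(1)$. With (3.2), this gives
$$x\,\mathbb E_\lambda[f_\lambda(X-x)]\to p(1),\qquad x\,\mathbb E_\lambda[f_\lambda(X-x)^2]\to\kappa p(1).$$
The second limit is unchanged if $f_\lambda(u)^2$ is multiplied by $e^{-(\theta-\lambda)u}$. For any $\mu\in\Lambda_1$, (2.2) and Jensen's inequality give $L\ge e^{-(\theta-\lambda)(X-x)}$ on $\{X>x\}$. Hence $R_E(x)\sim R(x,\mathbb Q_\lambda)\sim\kappa x/p(1)$.

*Step 2: an improvement.* Let $\varepsilon\in(0,1)$. Take $b=(1+\varepsilon)x$ and $q=\varepsilon n$, and leave the other jumps as under $\mathbb Q_\lambda$. Then $L=e^{-(1-\varepsilon)|n|}\varepsilon^{-N_b}$, and $|n|\to\int_{1+\varepsilon}^{+\infty}n_0\,dz$.

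On $\{N_b\ge1\}$ we have $X-x\ge Y_{z_0}+\varepsilon x$. Since $Y_{z_0}$ and $N_b$ are independent, this event contributes $O(e^{-\delta\varepsilon x})$ to $\mathbb E_\lambda[f_\lambda(X-x)^2L]$. Letting $x\uparrow+\infty$ and then $\varepsilon\downarrow0$, we get $\limsup R_*/R_E\le e^{-H_0(\beta)}$.

*Step 3: the lower bound.* Take $b=\varepsilon x$ with $\varepsilon$ small. The variable $Y_b-Y_{z_0}$ is nonnegative with mean at most $C\varepsilon x$, so
$$\liminf\mathbb Q_\lambda(|Y_b|\le\sqrt\varepsilon\,x)\ge1-C\sqrt\varepsilon.$$
Let $S_\varepsilon$ be compound Poisson with Lévy density $n_0\mathbb 1_{(\varepsilon,+\infty)}$. Let $p_\varepsilon$ be its density (3.10), and let $\tilde p_\varepsilon$ be the same series without the term $j=1$. Both are bounded, and continuous except possibly at $\varepsilon$. They are the uniform limits of the corresponding series for $Z_b/x$.

For $|y|\le\sqrt\varepsilon\,x$, apply Lemma 2.3 to
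$$G:=f_\lambda(y+Z_b-x)^2\,\mathbb 1(N_b\ge2).$$
Along any sequence with $1-y/x\to w$, we have $x\,\mathbb E_\lambda[G]\to\kappa\tilde p_\varepsilon(w)$. Moreover, boundedly and for almost every $z$,
$$\rho(xz)\to\rho_{\varepsilon,w}(z):=p_\varepsilon(w-z)/\tilde p_\varepsilon(w).$$
Lemma 2.2 and Step 1 therefore yield
$$\liminf\frac{R_*(x)}{R_E(x)}\ge(1-C\sqrt\varepsilon)^2\inf_{|w-1|\le\sqrt\varepsilon}\frac{\tilde p_\varepsilon(w)}{p(1)}\exp\Big(-\int_\varepsilon^{+\infty}h(\rho_{\varepsilon,w})\,n_0\,dz\Big).\tag{3.11}$$

It remains to let $\varepsilon\downarrow0$. By (3.10),
$$p_\varepsilon(w)=\frac\beta w\,\mathbb E\big[e^{-\beta(w-S_\varepsilon)};S_\varepsilon<w-\varepsilon\big].$$
Thus $p_\varepsilon\to p$ locally uniformly on $(0,+\infty)$, and
$$p_\varepsilon(w)\le\frac\beta w\exp\Big(-\int_w^{+\infty}n_0\,dz\Big)\le Cw^{\beta-1},\qquad 0<w\le2.$$
Inserting this bound into the same formula shows that $p_\varepsilon$ is Lipschitz on $[1/2,2]$, uniformly in small $\varepsilon$. On that interval we also have $0\le p_\varepsilon-\tilde p_\varepsilon\le C\varepsilon^\beta$.

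Consequently $|\rho_{\varepsilon,w}(z)-1|\le C(z+z^\beta)$ for $\varepsilon<z\le1/4$, and $\rho_{\varepsilon,w}(z)\le C(w-z)^{\beta-1}\mathbb 1(z<w)$ for $z>1/4$. The first bound gives domination, and the second gives uniform integrability. Hence the right side of (3.11) tends to $\exp(-\int h(\rho_0)n_0\,dz)$, where $\rho_0(z):=(1-z)^{\beta-1}e^{\beta z}\mathbb 1(z<1)$.

Finally, the classical integrals for the derivatives of $\ln\Gamma$ give
$$\int\rho_0\ln\rho_0\,n_0\,dz=\beta\big[1-(\beta-1)(\ln\Gamma)''(\beta)\big],\qquad\int(\rho_0-1)\,n_0\,dz=\beta\big[\ln\beta-(\ln\Gamma)'(\beta)\big].$$
Their difference is $H_1(\beta)$. □

### 3.3 Unconstrained and other asymptotically normal cases

Condition (A) below implies $\theta=+\infty$. It is weaker than both sufficient conditions for $\Lambda_1=\mathbb R$ in Lemma 3.1 of [12].

**Theorem 3.4.** *Assume one of the following.*

*(A) $\int_{z>1}e^{az\ln z}\nu(dz)<+\infty$ for some $a>0$.*

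*(B) Condition (3.1) holds with $z\ell(z)\to+\infty$.*

*Then $R_*(x)\sim R_E(x)\sim\sqrt{2\pi}\,\kappa(\lambda_x)\,\sigma_x$.*

*Proof.* Take $\lambda=\lambda_x$, $\sigma=\sigma_x$ and $b=z_0$. Put $\Delta(t):=\int(1-\cos tz)n(z)dz$. We first show that
$$e^{\lambda z_0}=o(\sigma^2),\qquad\int z^4n\,dz=o(\sigma^4),\qquad\Delta(t)\ge3\ln\big(1+\sigma(|t|\wedge\lambda)\big)-C\quad(t\in\mathbb R).\tag{3.12}$$
The variance of $Y_b$ under $\mathbb Q_\lambda$ is at most $Ce^{\lambda z_0}$. So the first relation implies $\int z^2n\,dz\sim\sigma^2$.

*Step 1: (3.12) under (A).* If the support of $\nu$ is bounded above, let $K\ge1$ be a fixed upper bound, and choose $b_2>b_1>z_0$ with $\nu([b_1,b_2])>0$. Otherwise, let $K:=e^{2\lambda/a}$, and choose such an interval with $b_1>6/a$ in addition. In the latter case $e^{\lambda z}\le z^{az/2}$ for $z>K$. In both cases,
$$\int_{z>K}z^4n\,dz\le C,\qquad ce^{b_1\lambda}\le\sigma^2\le CK^2e^{\lambda K},\qquad\lambda K^3=o(e^{b_1\lambda}).$$
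Since $\int z^4n\,dz\le K^2\sigma^2+C$, the first two relations follow.

For $|t|\le1/K$, we have $\Delta(t)\ge(t^2/3)\int_{z\le K}z^2n\,dz\ge\sigma^2t^2/4$. For $|t|>1/K$, the Riemann–Lebesgue lemma on $[b_1,b_2]$ gives
$$\Delta(t)\ge ce^{b_1\lambda}(t^2\wedge1)\ge ce^{b_1\lambda}/K^2.$$
This dominates $\ln(1+\lambda\sigma)=O(\lambda K)$, which proves the third relation.

*Step 2: (3.12) under (B).* Put $s:=\theta-\lambda\downarrow0$ and $B:=\ell(1/s)/s\to+\infty$. Karamata's theorems give $\int z^jn\,dz\asymp Bs^{-j}$ for each $j\ge1$. This yields the first two relations.

For $|t|\le s$, the range $z\le1/s$ gives $\Delta(t)\ge c\sigma^2t^2$. For $|t|>s$, the range $[1/s,2/s]$ contributes at least $cB$. Also $n(z)\ge3/z$ on $[z_*,1/s]$ for a fixed $z_*$. The integrals of $\cos u/u$ over subintervals of $[1,+\infty)$ are bounded, so
$$\Delta(t)\ge cB+3\int_{z_*\vee|t|^{-1}}^{1/s}\frac{1-\cos tz}z\,dz\ge cB+3\ln\frac{|t|\wedge1}s-C.$$
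This suffices, because $1+\sigma(|t|\wedge\lambda)\le C\sqrt B\,(|t|\wedge1)/s$.

*Step 3: a local limit theorem.* Let $\bar Y$ and $\bar Z$ be $Y_b$ and $Z_b$ centered under $\mathbb Q_\lambda$, so that $X-x=\bar Y+\bar Z$. By (3.12), $\bar Y/\sigma\to0$ in probability. Also by (3.12), the characteristic function $\chi$ of $\bar Z/\sigma$ satisfies
$$\chi(t)\to e^{-t^2/2},\qquad|\chi(t)|\le C\big(1+(|t|\wedge\lambda\sigma)\big)^{-3}.$$
For $\psi\in C_c^\infty(\mathbb R)$, with $\hat\psi(t):=\int e^{-itu}\psi(u)du$, Fourier inversion gives
$$U(y):=\sqrt{2\pi}\,\lambda\sigma\,\mathbb E_\lambda[\psi(\lambda(\bar Z+\sigma y))]=\frac1{\sqrt{2\pi}}\int\hat\psi\Big(\frac t{\lambda\sigma}\Big)\chi(t)e^{ity}dt.$$
The range $|t|>\lambda\sigma$ contributes $O(1/(\lambda\sigma))$ to both $U$ and $U'$. By dominated convergence, $U(y)\to e^{-y^2/2}\int\psi\,du$ uniformly on $\mathbb R$, together with its first derivative.

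Averaging over $y=\bar Y/\sigma$ shows that the measures $\sqrt{2\pi}\,\lambda\sigma\,\mathbb Q_\lambda(\lambda(X-x)\in\cdot)$ converge vaguely to Lebesgue measure. Their masses on unit intervals are uniformly bounded, since $U$ is.

The function $\tilde f_\lambda(u):=\lambda^{-1}f_\lambda(u/\lambda)$ equals $e^{-u}$ or $(\lambda-1)(e^{u/\lambda}-1)e^{-u}$ for $u>0$. It is bounded by $Ce^{-c|u|}$, and converges uniformly to a probability density $\tilde f$ that is positive and continuous on $(0,+\infty)$. Hence
$$\mathbb E_\lambda[f_\lambda(X-x)]\sim\frac1{\sqrt{2\pi}\,\sigma},\qquad\mathbb E_\lambda[f_\lambda(X-x)^2]\sim\frac{\lambda\int\tilde f^2du}{\sqrt{2\pi}\,\sigma}\sim\frac{\kappa(\lambda)}{\sqrt{2\pi}\,\sigma}.$$
In particular, $R(x,\mathbb Q_\lambda)\sim\sqrt{2\pi}\,\kappa(\lambda)\sigma$.

*Step 4: the lower bound.* Choose a nonzero $\psi\ge0$ in $C_c^\infty(\mathbb R)$ with $\psi\le\tilde f_\lambda^2$ for large $x$. Its integral can be made arbitrarily close to $\int\tilde f^2du$. Choose $\eta_x\to0$ with $\mathbb Q_\lambda(|\bar Y|\le\eta_x\sigma)\to1$.

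For $|y|\le\eta_x$, apply Lemma 2.3 to $G:=\psi(\lambda(\bar Z+\sigma y))$. Here $\rho(z)=U(y+z/\sigma)/U(y)$. Since $|U'(u)|\le C|u|+o(1)$ uniformly in $u$,
$$\int h(\rho)\,n\,dz\le\int(\rho-1)^2n\,dz\le o(1)\int\frac{z^2}{\sigma^2}\,n\,dz+C\int\frac{z^4}{\sigma^4}\,n\,dz\to0,$$
uniformly in such $y$. Lemma 2.2 now gives, uniformly in $\mathbb Q$,
$$\mathbb E_\lambda[f_\lambda(X-x)^2L]\ge\lambda^2\,\mathbb E_\lambda[\psi(\lambda(X-x))L]\ge(1-o(1))\frac{\lambda\int\psi\,du}{\sqrt{2\pi}\,\sigma}.$$
Thus $R_*(x)\ge(1-o(1))R(x,\mathbb Q_\lambda)$, which completes the proof. □

The absence of a constraint is not enough by itself, and the order $z\ln z$ in (A) is sharp.

**Proposition 3.5.** *Let $\omega\ge0$ be measurable and locally bounded, with $\omega(z)=o(z\ln z)$. There is an absolutely continuous Lévy measure with $\Lambda_1=\mathbb R$ and $\int_{z>1}e^{\omega(z)}\nu(dz)<+\infty$, for which the digital payoff satisfies $\limsup R_E(x)/R_*(x)=+\infty$.*

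*Proof.* Take the driftless compound Poisson process with Lévy density $\sum_jc_j\mathbb 1_{[x_j,x_j+1]}$, where $x_1=1$ and $c_1=1/2$. For $j\ge2$, put
$$d_j:=x_{j-1}+1,\qquad c_j:=x_j^{-x_j/(4d_j)},\qquad\tau_j:=\frac{\ln x_j}{16d_j}.$$
Choose $x_j$ so large that $\tau_j\ge j$, $c_j\le c_{j-1}^2/2$, and $c_je^{\omega(z)+jz}\le2^{-j}$ on $[x_j,x_j+1]$. The integrability conditions then hold, and the total mass is at most one.

Let $N$ count the jumps in the $j$-th block. By the Poisson Chernoff bound, the jumps in earlier blocks add up to more than $x_j$ with probability at most $(ed_j/x_j)^{x_j/d_j}\le c_j^2$. A jump in a later block occurs with probability at most $c_j^2$. Hence
$$\mathbb P(X>x_j,N=0)\le2c_j^2,\qquad\mathbb P(X>x_j)\sim c_j.$$
Raising the density on the $j$-th block to one gives $d\mathbb P/d\mathbb Q=e^{1-c_j}c_j^N$. The second moment is then at most $3ec_j^2$, so $R_*(x_j)$ is bounded.

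Let $A_j$ be the event that there is exactly one jump and that it lies in the $j$-th block. Then $\mathbb P(A_j)\ge c_j/e$, and the Cauchy–Schwarz inequality gives $R(x_j,\mathbb Q_\lambda)\ge c/\mathbb Q_\lambda(A_j)$. If $\lambda\le\tau_j$, then $\mathbb Q_\lambda(A_j)\le c_je^{2\tau_jx_j}=c_j^{1/2}$. If $\lambda>\tau_j$, then $\mathbb Q_\lambda(A_j)\le\exp(-e^{\tau_j}/2)$, because the first block is empty on $A_j$. Thus $R_E(x_j)\to+\infty$. □

## 4 Illustrations

**Example 4.1.** (Tempered stable tails) Let $\ell(z)\sim c_0z^{-1-\alpha}$. For $\alpha>0$, Theorem 3.1 gives $R_E(x)\sim\kappa(\theta)x^{1+\alpha}/c_0$, and $R_*$ is bounded exactly when $\alpha>1/2$. Evaluating $J$, with $\mathrm B$ the beta function, we find
$$R_*(x)\sim\begin{cases}\dfrac{e^2}8\,\kappa(\theta)\,c_0^2\,\mathrm B\Big(\dfrac{1-2\alpha}3,\dfrac{1-2\alpha}3\Big)^3x^{1-2\alpha},&0<\alpha<1/2,\\[2ex] e^2\,\kappa(\theta)\,c_0^2\,(\ln x)^3,&\alpha=1/2.\end{cases}$$
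For $\alpha<0$, we have $x\asymp(\theta-\lambda_x)^{\alpha-1}$ and $\sigma_x^2\asymp(\theta-\lambda_x)^{\alpha-2}$. Together with Theorems 3.3 and 3.4, this gives the table in Section 1. □

**Example 4.2.** (Normal inverse Gaussian) The Lévy density is $ad\,e^{bz}K_1(a|z|)/(\pi|z|)$, where $|b|<a$, $d>0$ and $K_1$ is the modified Bessel function. Here $\alpha=1/2$, $\theta=a-b$ and $c_0=d\sqrt{a/(2\pi)}$. For the digital payoff,
$$R_E(x)\sim\frac{a-b}d\sqrt{\frac\pi{2a}}\;x^{3/2},\qquad R_*(x)\sim\frac{e^2a(a-b)d^2}{4\pi}(\ln x)^3.\qquad\square$$

**Example 4.3.** (The two Lévy measures of [12]) The Meixner density $d\,e^{bz/a}/(z\sinh(\pi z/a))$, over a horizon $T$, satisfies Theorem 3.3 with $\theta=(\pi-b)/a$ and $\beta=2dT$. The parameters $(a,b,d)=(0.1,0,1)$ and the five periods of [12] give $\beta=10$ and $e^{H_1(10)}<1.03$. For our terminal payoffs, the Esscher transform is thus asymptotically suboptimal, but by less than three percent.

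The standard Gaussian Lévy density satisfies (A). For the digital payoff at unit horizon, Theorem 3.4 gives
$$R_*(x)\sim R_E(x)\sim\sqrt{\pi x/2}\,(2\ln x)^{3/4}.\qquad\square$$

## 5 Concluding remarks

For exponentially tempered power tails and the two terminal payoffs studied here, the restriction to Esscher transforms costs an unbounded factor in variance exactly when the endpoint $\theta$ belongs to $\Lambda_1$. No parameter search can remove that loss. Tilting to the endpoint and adding suitably distributed jumps, with a bounded expected number, restores the optimal order.

The results are asymptotic, and they concern the variance rather than the cost of generating a path. For $\alpha=0$ and $\alpha>1/2$, we have determined the order of $R_*$ but not its limiting constant. Within (3.1), the only case left untreated is a nonintegrable $\ell$ of index $-1$ for which $z\ell(z)$ has no limit in $(0,+\infty]$. It would be of interest to know whether the threshold $1/2$ persists for path-dependent payoffs, such as the Asian option of [12].
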